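\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Eyring-Kramers law for Skew-Detailed-Balance Lifted-Markov chains \\
in mean-field double wells: light-cone criterion and optimality of two copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lifting with Skew-Detailed-Balance accelerates the sampling of the Curie-Weiss model at high temperature and at criticality, but it leaves the Arrhenius exponent of the ordered phase unchanged. We determine its effect on the prefactor, for mean-field models of $N$ spins described by finitely many densities, whose potential has two wells joined by one non-degenerate saddle. Let $H$ be the Hessian and $b$ the lifting drift at the saddle. The gain in transition frequency over detailed balance grows as $N^{1/2}$ if $b\cdot Hb<0$ and has a finite limit if $b\cdot Hb>0$, with explicit constants in both cases. It is of order $N^{1/3}$ if $b\neq0$ lies on the light cone $b\cdot Hb=0$. We also prove that a suitable two-copy chain is asymptotically optimal, including the constant, among all lifted chains with any number of copies that cross each link no more often than the detailed-balance chain. For the Curie-Weiss model, arbitrarily weak symmetric random fields with finitely many values and at least two amplitudes produce all three regimes inside the ordered phase.
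\end{abstract}

\maketitle

\section{Introduction}

A Monte-Carlo algorithm estimates an equilibrium average by a time average along one trajectory of a Markov chain. When the equilibrium distribution is shared between two phases, the accuracy is set by the number of transitions between them during the run. For a mean-field model of $N$ spins, their frequency takes the form
\begin{equation}
{\cal C}_N=({\rm prefactor})\times e^{-N\Delta},
\label{arrhenius}
\end{equation}
where $\Delta$ is the free-energy barrier. Lifted chains \cite{CLP,DHN} break Detailed-Balance by running directed flows in several copies of the configuration space. They keep the steady flux through each bottleneck, so they cannot lower $\Delta$. All that can be gained is in the prefactor.

The standard construction is the Skew-Detailed-Balance chain of Turitsyn, Chertkov and Vucelja \cite{TCV} (see the review \cite{vucelja}). It has two copies, one where the magnetization increases and one where it decreases. For the Curie-Weiss model, its gain is of order $N^{1/2}$ at high temperature and $N^{3/4}$ at criticality \cite{TCV,weigel,BR}. Monthus \cite{monthus} has computed its large deviations and its Green function, and has noted that the low-temperature equilibrium time keeps the exponential behavior of the Detailed-Balance chain. These computations, like the recent ones on path graphs \cite{RMK}, rely on a closed one-dimensional dynamics. The general comparison theorems \cite{AL,GM,EL} bound the possible loss or gain, but do not determine it in a given model. Two questions thus remain. When does lifting accelerate the crossing of a barrier, if the magnetization dynamics is not closed? And could more copies do better than two?

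Under Detailed-Balance, the prefactor of Eq.~\ref{arrhenius} is given by the Eyring-Kramers law \cite{langer,BEGK,BBI,LMT}. Its extensions to non-reversible diffusions and random walks \cite{bouchet,LS} modify it by a constant factor. For velocity-jump processes, the escape time in one dimension was computed by Monmarch\'e \cite{monmarche}, and the small eigenvalues were studied in \cite{GN}. The two-copy chain with several order parameters is of a different kind: it is ballistic in one direction and diffusive in all the others, on time scales that differ by a factor $\sqrt N$.

In this paper, both questions are answered for mean-field double wells with a finite-dimensional order parameter and one non-degenerate saddle. The Hessian at the saddle defines a Lorentzian geometry. The gain is of order $N^{1/2}$, $N^{1/3}$ or $1$ according to whether a non-zero lifting drift lies inside, on, or outside the light cone (Theorem 1). With the best drift, two copies attain the upper bound of variational transition state theory \cite{VET}, which is the conductance bound of \cite{CLP} and holds for every lifting (Theorem 2). The consequences for the equilibrium time and for time-averaged observables at phase coexistence are given in Theorem 3.

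Section \ref{sec_lift} recalls the lifted dynamics and derives two variational bounds. The mean-field setting is described in section \ref{sec_mf}. The results are stated in section \ref{sec_results} and applied to the random-field Curie-Weiss model in section \ref{sec_rf}. Section \ref{sec_conclusion} contains concluding remarks. Theorem 1 is proved in Appendices \ref{app_frame}, \ref{app_upper} and \ref{app_lower}, and Theorem 3 in Appendix \ref{app_green}.

\section{Reminder on Skew-Detailed-Balance chains and on transition frequencies}
\label{sec_lift}

\subsection{Detailed-Balance chain and its two-copy liftings}

Consider an irreducible Markov jump process on a finite set, with rates $W(x\to y)$ and symmetric steady flows $c(x,y)=P_{eq}(x)W(x\to y)$. Each link is given a reference orientation $x\to x'$, and we write
\begin{equation}
\nabla u=u(x')-u(x),\qquad {\cal E}(u)=\sum_{\rm links}c\,(\nabla u)^2,\qquad \langle u,v\rangle=\sum_xP_{eq}(x)u(x)v(x).
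\end{equation}
Choose skew parameters $\theta(x,y)=-\theta(y,x)\in[-1,1]$. In the copy $\sigma=\pm1$, the lifted chain jumps from $x$ to $y$ at rate $[1+\sigma\theta(x,y)]W(x\to y)$. It switches to the other copy at rate
\begin{equation}
\Gamma^\sigma(x)=|D(x)|+\sigma D(x),\qquad D(x)\equiv-\sum_y\theta(x,y)W(x\to y).
\label{switch}
\end{equation}
The steady state is $P_{eq}(x)/2$ in each copy, and time reversal amounts to $\sigma\to-\sigma$.

For $|\theta|=1$, this is the chain of \cite{TCV,monthus} with all rates doubled. With this time unit, the flows summed over the two copies are exactly $c(x,y)$, so that the lifted and the original chains make the same mean number of moves. Partial skews were introduced in \cite{SH}. The value $\theta=0$ gives back Detailed-Balance.

\subsection{Generator acting on even and odd functions}

Introduce the operators
\begin{equation}
Lu(x)=\sum_yW(x\to y)[u(y)-u(x)],\qquad Au(x)=\sum_y\theta(x,y)W(x\to y)[u(y)-u(x)].
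\end{equation}
The antisymmetry of $\theta$ gives $A^\dagger=-A+2D$, as well as
\begin{equation}
\langle Au,v\rangle=\sum_{\rm links}c\,\theta\,[v(x)+v(x')]\,\nabla u .
\label{Alinks}
\end{equation}
The backward generator of the lifted chain then reads
\begin{equation}
{\cal L}(u+\sigma v)=\left(Lu-A^\dagger v\right)+\sigma\left(Au+Lv-2|D|v\right).
\label{generator}
\end{equation}

\subsection{Transition frequency as a saddle value}

Let $B_0,B_1$ be disjoint non-empty sets of configurations. Let $h=u_*+\sigma v_*$ be the probability of reaching $B_1$ before $B_0$ from $(x,\sigma)$. Since $0\le h\le1$, one has $0\le u_*\le1$ and $|v_*|\le1/2$. Every transition from $B_0$ to $B_1$ has a unique last exit from $B_0$. The steady frequency of these transitions, also called the capacity, is therefore
\begin{equation}
{\cal C}=\frac12\sum_{\sigma}\sum_{x\in B_0}P_{eq}(x)\,{\cal L}h(x,\sigma).
\end{equation}
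Both brackets of Eq.~\ref{generator} vanish for $h$ outside $B_0\cup B_1$, while $v_*$ vanishes on $B_0\cup B_1$. Hence
\begin{equation}
{\cal C}=\langle1-u_*,Lu_*-A^\dagger v_*\rangle={\cal E}(u_*)+\langle Au_*,v_*\rangle
={\cal E}(u_*)+{\cal E}(v_*)+2\langle v_*,|D|v_*\rangle .
\label{energy}
\end{equation}
Thus ${\cal C}=\Phi(u_*,v_*)$, where
\begin{equation}
\Phi(u,v)\equiv{\cal E}(u)+2\langle Au,v\rangle-{\cal E}(v)-2\langle v,|D|v\rangle .
\end{equation}
Call $u$ admissible if $u=0$ on $B_0$ and $u=1$ on $B_1$, and call $v$ admissible if it vanishes on both sets. The functional $\Phi$ is convex in $u$ and concave in $v$. By Eq.~\ref{generator}, it is stationary at $(u_*,v_*)$. So for admissible functions
\begin{equation}
\Phi(u_*,v)\le{\cal C}\le\Phi(u,v_*).
\label{saddle}
\end{equation}
This is the form taken here by the Dirichlet principle for non-reversible chains \cite{doyle,GL}. It has two consequences.

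(i) The quantity $2v_*Au-2|D|v_*^2$ is bounded both by $|Au|$ and by $(Au)^2/(2|D|)$. So every admissible $u$ satisfies
\begin{equation}
{\cal C}\le{\cal E}(u)+\sum_xP_{eq}(x)\min\left\{|Au|,\frac{(Au)^2}{2|D|}\right\},
\label{upper}
\end{equation}
where the first bound is used wherever $D=0$.

(ii) Let $v$ be admissible and let $\phi$ be any function of the links. Define
\begin{equation}
{\cal R}\equiv\sum_{\rm links}\frac{\left(\phi-c\,\theta\,[v(x)+v(x')]\right)^2}{c}+{\cal E}(v)+2\langle v,|D|v\rangle .
\label{resistance}
\end{equation}
Using Eq.~\ref{Alinks} and completing the square on each link gives $\Phi(u_*,tv)\ge2t\sum\phi\nabla u_*-t^2{\cal R}$. The optimization over $t$ yields
\begin{equation}
{\cal C}\ge\frac1{\cal R}\Big(\sum_{\rm links}\phi\,\nabla u_*\Big)^2 .
\label{lower}
\end{equation}

\section{Mean-field double wells with an order parameter of dimension $d$}
\label{sec_mf}

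\subsection{Assumptions}

The state $x$ is a vector of $d$ densities. It belongs to ${\cal D}\cap(\mathbb Z^d/N)$, where ${\cal D}$ is a fixed product of intervals $[0,p]$ or simplices $\{x_i\ge0,\ \sum x_i\le p\}$, and $N$ is such that the numbers $Np$ are integers. The links are $x\to x+e_a/N$ for $a=1,\dots,n$. The integer vectors $e_a$ are fixed and distinct up to sign, and $e_1,\dots,e_d$ are the coordinate vectors.

There are a continuous potential $V$ on ${\cal D}$, an interior point $z$, and an amplitude $P_z$ depending on $N$, with the following properties.

(A1) Uniformly over the states and the links,
\begin{equation}
\ln P_{eq}(x)=\ln P_z-N[V(x)-V(z)]+o(N),\qquad\ln W(x\to y)=o(N).
\end{equation}

(A2) In a fixed neighborhood of $z$, the potential is smooth. The point $z$ is a non-degenerate critical point whose Hessian $H$ has exactly one negative eigenvalue. In this neighborhood,
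\begin{eqnarray}
P_{eq}(x)&=&P_z\,e^{-N[V(x)-V(z)]}\left[1+O(|x-z|+1/N)\right],\nonumber\\
W(x\to x\pm e_a/N)&=&N\,w_a(x)\,e^{\mp e_a\cdot\partial V(x)/2}+O(1),
\label{local}
\end{eqnarray}
where the functions $w_a$ are smooth and positive, and $\theta(x,x+e_a/N)=\theta_a$ does not depend on $x$. Elsewhere $\theta$ is arbitrary.

(A3) The set $\{V<V(z)\}$ has two connected components $\Omega_0$ and $\Omega_1$. Their closures meet exactly at $z$ and cover $\{V\le V(z)\}$.

The sets $B_0$ and $B_1$ lie in fixed compact subsets of $\Omega_0$ and $\Omega_1$.

\subsection{Lorentzian geometry at the saddle}

With $w_a\equiv w_a(z)$, the diffusion matrix, the lifting drift and its Lorentzian square are
\begin{equation}
Q=\sum_aw_a\,e_ae_a^T,\qquad b=\sum_a\theta_aw_a\,e_a,\qquad\kappa=b\cdot Hb .
\end{equation}
The matrix $Q$ is positive definite. The two halves of the cone $\{y\cdot Hy<0\}$ point towards the two wells. The planes separating them are labelled by their normals, which form the hyperboloid
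\begin{equation}
{\cal H}=\{\ell:\ \ell\cdot H^{-1}\ell=-1,\ \ \ell\cdot y>0\ \text{on the half-cone pointing towards}\ \Omega_1\}.
\end{equation}
To each $\ell\in{\cal H}$ we associate $\xi=-H^{-1}\ell$, which satisfies $\ell\cdot\xi=1$ and $\xi\cdot H\xi=-1$.

\subsection{Reminder on the Eyring-Kramers law for the Detailed-Balance dynamics}

We separate the static factor $Z_N$ from the dynamical factor $\lambda_N$ by writing
\begin{equation}
{\cal C}_N=Z_N\lambda_N,\qquad Z_N\equiv\frac{P_z\,(2\pi N)^{d/2}}{2\pi\sqrt{|\det H|}} .
\end{equation}
For $\theta=0$, the classical law \cite{langer,BEGK,BBI,LMT} reads
\begin{equation}
\lim_{N\to\infty}\lambda_N=\lambda_{DB}\equiv\min_{\ell\in{\cal H}}\ \ell\cdot Q\ell ,
\end{equation}
where $-\lambda_{DB}$ is the negative eigenvalue of $QH$. The gain due to lifting is thus measured by $\lambda_N/\lambda_{DB}$.

\section{Barrier crossing for the Skew-Detailed-Balance dynamics}
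\label{sec_results}

\subsection{The three regimes of the transition frequency}

{\bf Theorem 1.} {\it Assume (A1)--(A3).

(i) There is a constant $C$ such that, for all large $N$ and uniformly in $\theta$,
\begin{equation}
\frac{F_N}{C}\le\lambda_N\le CF_N,\qquad F_N\equiv\min_{\ell\in{\cal H}}\left(\ell\cdot Q\ell+\sqrt N\,|\ell\cdot b|\right).
\label{uniform}
\end{equation}
When the $\theta_a$ do not depend on $N$, the following statements hold.

(ii) If $\kappa<0$, then $\lambda_N=[1+o(1)]\sqrt{2\pi N|\kappa|}$.

(iii) If $\kappa>0$, then $\lambda_N$ converges to the finite limit
\begin{equation}
\lambda_b\equiv\min\{\ell\cdot Q\ell:\ \ell\in{\cal H},\ \ell\cdot b=0\}.
\label{lambdab}
\end{equation}

(iv) If $\kappa=0$ and $b\ne0$, then $\lambda_N/N^{1/3}$ stays between two positive constants.}

\medskip

The criterion has a simple meaning, since $\kappa$ is the curvature of the potential along the ballistic motion. For $\kappa<0$, this motion passes over a maximum and then runs downhill without switching. For $\kappa>0$, it oscillates around a minimum, and the crossing has to be made by diffusion in the other directions. In particular, a non-zero overlap between $b$ and the unstable direction is not sufficient for an unbounded gain. The theorem is proved in Appendices \ref{app_frame}--\ref{app_lower}.

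\subsection{Optimality of two copies among all liftings}

{\bf Theorem 2.} {\it Assume (A1)--(A3) and let
\begin{equation}
f_*\equiv\min_{\ell\in{\cal H}}\ \sum_aw_a\,|e_a\cdot\ell| .
\label{fstar}
\end{equation}
Consider any stationary jump process $x(t)$, Markovian or not, that moves along the links and crosses each of them at mean frequency at most $2c$, both directions included. Then its transition frequency $Z_N\lambda_N$ satisfies
\begin{equation}
\lambda_N\le[1+o(1)]\,f_*\sqrt{2\pi N},
\label{tst}
\end{equation}
uniformly over these processes. There are constant skews $\theta_a$ for which the two-copy chain achieves asymptotic equality.}

\medskip

This class contains the projection of every lifting in the sense of \cite{CLP}, whatever its number of copies.

To prove the bound, let $u$ be admissible. Each transition between $B_0$ and $B_1$, in either direction, contributes at least $1$ to the total variation of $u(x(t))$. The two directions have the same frequency, so ${\cal C}_N\le\sum c\,|\nabla u|$. This sum is evaluated in Eq.~\ref{cut} for a step profile $U$ and a fixed $\ell$. Take the minimizer $\ell$ of Eq.~\ref{fstar}, and let $U'$ concentrate at the origin after $N\to\infty$. This gives Eq.~\ref{tst}.

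To attain the bound, write the Lagrange condition for the convex function of Eq.~\ref{fstar} on the smooth hypersurface ${\cal H}$. There are numbers $\theta_a\in[-1,1]$, equal to the sign of $e_a\cdot\ell$ whenever $e_a\cdot\ell\ne0$, such that $\sum_a\theta_aw_ae_a$ is proportional to $\xi$. The scalar product with $\ell$ fixes the coefficient:
\begin{equation}
b=f_*\,\xi,\qquad\kappa=-f_*^2 .
\end{equation}
Theorem 1(ii) then gives asymptotic equality in Eq.~\ref{tst}. Thus the moves that cross the optimal dividing plane are fully directed, and only the moves parallel to it may need a partial skew.

\subsection{Equilibrium time and time-averaged observables at phase coexistence}

As in \cite{monthus}, the equilibrium time $\tau_{eq}$ is the Mean-First-Passage-Time between two independent states drawn from the steady state, i.e. Kemeny's constant. For an observable $O$, let ${\cal V}(O)$ be the limit of $T$ times the variance of $\frac1T\int_0^TO(x(t))dt$.

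\medskip

{\bf Theorem 3.} {\it Assume (A1)--(A3). Assume also that $\{V\le v\}$ is connected for every $v\ge V(z)$, and that the weights $P_i=P_{eq}(\Omega_i)$ stay bounded away from zero. Put $\Delta=V(z)-\min V$, and let $B_i$ consist of the states of $\Omega_i$ with $V\le V(z)-\Delta/2$. For a lifted chain with fixed $\theta_a$ and $b\neq0$, and also for the Detailed-Balance chain,
\begin{equation}
\tau_{eq}=\frac{P_0P_1+o(1)}{Z_N\lambda_N},\qquad
{\cal V}(O)=\frac{2P_0^2P_1^2\,(O_1-O_0)^2+o(1)}{Z_N\lambda_N}.
\end{equation}
Here $O$ is any bounded observable and $O_i$ is its equilibrium average conditioned on $\Omega_i$.}

\medskip

So the gain $\lambda_N/\lambda_{DB}$ is also the gain in statistical efficiency for every such observable that distinguishes the two phases. The proof is given in Appendix \ref{app_green}.

\section{Application to the Curie-Weiss model in a random field}
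\label{sec_rf}

\subsection{Dynamics for the densities of positive spins}

Consider the energy $-\frac{J}{2N}M^2-\sum_ih_iS_i$, where $M=\sum_iS_i$ and a fraction $p_a$ of the sites carries the field $h_a$, for $a=1,\dots,d$. The spin $S_i$ flips at rate $e^{-\beta S_i(JM/N+h_i)}$, which is the choice of \cite{monthus} when the fields vanish. The dynamics is closed for the numbers $Nx_a$ of positive spins in each class. With $m=\sum_a(2x_a-p_a)$, Stirling's formula gives (A1) and Eq.~\ref{local}, where $w_a(x)=\sqrt{x_a(p_a-x_a)}$ and
\begin{equation}
V(x)=\sum_a\left[x_a\ln x_a+(p_a-x_a)\ln(p_a-x_a)-2\beta h_ax_a\right]-\frac{\beta J}2m^2 .
\end{equation}

Assume that the field distribution is symmetric and that $\cosh(2\beta h_a)\le2$ for all $a$. Write $r_a=1/\cosh(\beta h_a)$, and denote by a bar the average with weights $p_a$. The critical points of $V$ correspond to the solutions of
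\begin{equation}
m=\overline{\tanh(\beta Jm+\beta h)} .
\end{equation}
The right-hand side is odd and strictly concave for $m>0$. Indeed, it is an average of functions $\sinh t/(\cosh t+q)$ with $t=2\beta Jm$ and $1\le q\le2$, whose second derivative has the sign of $q^2-2-q\cosh t$. So in the ordered phase $\beta J\,\overline{r^2}>1$, there are exactly three solutions.

The potential is strictly convex at fixed $m$, and its minimum at fixed $m$ is a symmetric double well. The sublevel sets of $V$ therefore have convex fibers over those of this double well, with a continuous minimizing section. This gives (A3) and the assumptions of Theorem 3, with $P_i\to1/2$. At the saddle $m=0$, one finds
\begin{equation}
w_a=\frac{p_ar_a}2,\qquad H_{aa'}=\frac{4\,\delta_{aa'}}{p_ar_a^2}-4\beta J .
\end{equation}
This matrix is non-degenerate, with one negative eigenvalue, throughout the ordered phase.

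\subsection{Dynamical transition inside the ordered phase}

The algorithm of \cite{TCV} corresponds to $\theta_a=1$, for which
\begin{equation}
\kappa=1-\beta J\,\overline r^{\,2} .
\end{equation}

(i) Without fields, $\kappa=1-\beta J$ is negative in the whole ordered phase and $\lambda_{DB}=2(\beta J-1)$. The low-temperature estimate of \cite{monthus} is thus completed by
\begin{equation}
\frac{\tau_{eq}^{SDB}}{\tau_{eq}^{DB}}=[1+o(1)]\sqrt{\frac{2(\beta J-1)}{\pi N}} .
\end{equation}

(ii) If $|h_a|$ takes at least two values, however small, then $\overline r^{\,2}<\overline{r^2}$. As $\beta J$ increases at fixed $\beta h_a$, the gain is of order
\begin{equation}
\begin{cases}
1 & \text{for}\ \ 1/\overline{r^2}<\beta J<1/\overline r^{\,2},\\
N^{1/3} & \text{for}\ \ \beta J=1/\overline r^{\,2},\\
N^{1/2} & \text{for}\ \ \beta J>1/\overline r^{\,2}.
\end{cases}
\end{equation}
The equilibrium free energy has no singularity at the second threshold.

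(iii) The partial skews $\theta_a=r_a$ give $\kappa=\overline{r^2}\,(1-\beta J\,\overline{r^2})<0$. They restore the gain of order $N^{1/2}$ in the whole ordered phase. Making the flows less directed can thus improve the algorithm by an unbounded factor.

\section{Conclusion}
\label{sec_conclusion}

For mean-field double wells with finitely many order parameters and one non-degenerate saddle, the effect of lifting on barrier crossing is decided by the position of the drift relative to the light cone of the Hessian. In the pure Curie-Weiss model, every non-zero drift is inside the cone, so the criterion is invisible there. In higher dimension, the usual algorithm may gain only a constant factor. The best skews follow from the finite-dimensional problem of Eq.~\ref{fstar}, and additional copies cannot improve on them at leading order.

Two problems remain open. On the light cone we have obtained the order $N^{1/3}$ but not the constant. Continuous field distributions, which have no finite-dimensional description, are not covered.

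\appendix

\section{Boosted coordinates near the saddle}
\label{app_frame}

In the appendices, $C$ denotes constants independent of $N$, $\theta$ and $\ell$. They may depend on the test profiles, which are kept fixed as $N\to\infty$. We put
\begin{equation}
K=|\ell|^2,\qquad\epsilon=\sqrt{K/N},\qquad R=\ln N .
\end{equation}
Note that $K\ge1/C$ on ${\cal H}$.

\subsection{Size of the optimal normal $\ell$}

At a minimizer of Eq.~\ref{uniform}, the Lagrange condition reads, for some $\vartheta\in[-1,1]$,
\begin{equation}
\Lambda\xi=2Q\ell+\vartheta\sqrt N\,b,\qquad\Lambda=2\,\ell\cdot Q\ell+\sqrt N\,|\ell\cdot b|\in[F_N,2F_N].
\label{lagrange}
\end{equation}
Comparison with a fixed normal gives $K\le CF_N\le C\sqrt N$. Taking norms in Eq.~\ref{lagrange} then yields
\begin{equation}
K\le C\Lambda,\qquad K\Lambda^2\le CN,\qquad K\le CN^{1/3}.
\label{sizeK}
\end{equation}
Every $\ell$ used below is either this minimizer or independent of $N$. In both cases $\epsilon\le CN^{-1/3}$.

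\subsection{Lorentz frame associated to $\ell$}

The matrix $H$ is positive on the plane $\ell\cdot y=0$, which is $H$-orthogonal to $\xi$. So there is a matrix ${\sf T}$ with first row $\ell$ such that
\begin{equation}
H={\sf T}^T\,{\rm diag}(-1,1,\dots,1)\,{\sf T},\qquad{\sf T}\xi=(1,0,\dots,0).
\end{equation}
It satisfies $|\det{\sf T}|=\sqrt{|\det H|}$ and $|{\sf T}y|^2=y\cdot Hy+2(\ell\cdot y)^2$. Hence $\|{\sf T}\|\le C\sqrt K$. The same bound holds for ${\sf T}^{-1}=H^{-1}{\sf T}^T{\rm diag}(-1,1,\dots,1)$.

This already shows that part (iv) of Theorem 1 follows from part (i). Suppose $\kappa=0$ and $b\ne0$. Then $|{\sf T}b|^2=2(\ell\cdot b)^2$, so $|\ell\cdot b|\ge1/(C\sqrt K)$ and $F_N\ge N^{1/3}/C$. Conversely, choose $b'$ with $b'\cdot Hb'=0$ and $b\cdot Hb'=-1$. The vector $\xi=\pm(N^{1/6}b+N^{-1/6}b')/\sqrt2$ gives $F_N\le CN^{1/3}$.

\subsection{Local estimates}

By the Morse lemma, there is a smooth chart $\psi$ near $z$ with $\psi(z)=0$, $\psi'(z)=1$ and $V-V(z)=\frac12\psi\cdot H\psi$. Fix $r_0$ so small that $\{|\psi|<2r_0\}$ lies in the neighborhood of (A2) and misses $B_0\cup B_1$. Let ${\cal U}=\{|\psi|<r_0\}$. Define
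\begin{equation}
y=\sqrt N(x-z),\qquad Y=(s,\eta)=\sqrt N\,{\sf T}\psi(x),\qquad\bar P(x)=P_z\,e^{(s^2-|\eta|^2)/2},
\end{equation}
with $s\in\mathbb R$ and $\eta\in\mathbb R^{d-1}$. The identity $N[V-V(z)]=(|\eta|^2-s^2)/2$ is exact. This is needed because the cubic terms of $V$ are not negligible when $K$ is of order $N^{1/3}$.

One has $|y|\le C\sqrt K|Y|$, and $Y$ changes by $O(\epsilon)$ along a link. In the ball $|Y|\le2R$, Eq.~\ref{local} gives
\begin{eqnarray}
&&P_{eq}=\bar P\,[1+O(\epsilon(1+|Y|))],\qquad W(x\to x\pm e_a/N)=Nw_a\,[1+O(\epsilon(1+|Y|))],\label{PW}\\
&&D=\sqrt N\,q(Y)+O(K(1+|Y|^2)),\qquad q(Y)\equiv b\cdot H{\sf T}^{-1}Y .\label{Dexp}
\end{eqnarray}
The linear form $q$ has norm $|{\sf T}b|$.

In this ball, the lattice cells have diameter $O(\epsilon)$ and volume $[1+o(1)]N^{-d/2}\sqrt{|\det H|}$ in the variable $Y$. Let $\gamma$ denote the standard Gaussian density, in any dimension. Riemann sums then give
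\begin{equation}
\sum_{|Y|\le2R}\bar P\,f(Y)=Z_N\left[\int\frac{ds}{\gamma(s)}\int d\eta\,\gamma(\eta)\,f(s,\eta)+o(1)\right]
\label{riemann}
\end{equation}
for every fixed continuous $f$ such that the integrand has Gaussian decay.

Finally, by rounding down the coordinates, any connected subset of ${\cal D}$ can be followed by lattice paths at distance $O(1/N)$. Once its loops are erased, such a path has $O(N^d)$ links.

\section{Upper bounds on the transition frequency}
\label{app_upper}

\subsection{First step: the test function}

Let $U$ increase smoothly from $0$ to $1$, with $U'$ of compact support. In ${\cal U}$, set $u=U(s)$. Outside ${\cal U}$, set $u=1$ if $x$ is closer to $\Omega_1$ than to $\Omega_0$, and $u=0$ otherwise. This function is admissible. Consider a link with $\nabla u\ne0$ that is not contained in the ball $|Y|\le2R$. There are three cases.

(a) Both ends are outside ${\cal U}$. The link then contains a point equidistant from the two wells and bounded away from $z$. By (A3) and compactness, $V\ge V(z)+1/C$ there.

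(b) Both ends are in ${\cal U}$. Then $|s|\le C$, so $N[V-V(z)]\ge R^2$.

(c) The link crosses the boundary of ${\cal U}$. At its inner end, $|Y|\ge1/(C\epsilon)$. Suppose that $N[V-V(z)]<R^2$ there. Then $|s|\ge N^{1/3}/C$ and $|\eta|<|s|+1$. Increasing $|s|$ by one moves $x$ by $O(\epsilon)$ into $\Omega_1$ if $s>0$, and into $\Omega_0$ if $s<0$. The outer end is then closer to this well than to the other one. So $\nabla u=0$, which is a contradiction.

All these links thus have $c\le CNP_ze^{-R^2}$. Their total contribution to the sums below is $o(Z_N)$.

\subsection{Second step: expansions near the saddle}

In the ball $|Y|\le2R$, Taylor's formula and Eq.~\ref{PW} give
\begin{eqnarray}
u(x\pm e_a/N)-u(x)&=&\pm\frac{e_a\cdot\ell}{\sqrt N}\,U'(s)+O\left(\frac{K(1+|Y|)}N\right),\nonumber\\
Au&=&2\sqrt N\,(\ell\cdot b)\,U'(s)+O(K(1+|Y|)).
\label{Au}
\end{eqnarray}
The left-hand sides vanish unless $s$ is within $O(\epsilon)$ of the support of $U'$. By Eq.~\ref{riemann},
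\begin{eqnarray}
{\cal E}(u)&=&Z_N\left[\ell\cdot Q\ell\int ds\,\frac{U'^2}{\gamma}+o(K)\right],\label{Eu}\\
\sum_{\rm links}c\,|\nabla u|&=&Z_N\sqrt N\left[\sum_aw_a|e_a\cdot\ell|\int ds\,\frac{U'}{\gamma}+o(\sqrt K)\right].\label{cut}
\end{eqnarray}

\subsection{Third step: the three upper bounds}

(i) Take the minimizer $\ell$ of Eq.~\ref{uniform}, and use the bound $|Au|$ in Eq.~\ref{upper}. Eqs~\ref{Au} and \ref{Eu} give $\lambda_N\le C(K+\sqrt N|\ell\cdot b|)\le CF_N$.

(ii) For $\kappa<0$, take $\xi=\pm b/\sqrt{|\kappa|}$, with the sign for which $\ell\in{\cal H}$. Then $|\ell\cdot b|=\sqrt{|\kappa|}$ and $|q(Y)|=\sqrt{|\kappa|}\,|s|$. Choose $U'$ to vanish near $s=0$. At the points of the ball where $Au\neq0$, Eq.~\ref{Dexp} gives $|D|=[1+o(1)]\sqrt{N|\kappa|}\,|s|$. Using the second bound in Eq.~\ref{upper} at these points, one obtains
\begin{equation}
\limsup_{N\to\infty}\frac{\lambda_N}{\sqrt{N|\kappa|}}\le2\int ds\,\frac{U'(s)^2}{|s|\gamma(s)} .
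\end{equation}
Let $U'$ approach the probability density proportional to $|s|\gamma(s)$, by removing smooth cutoffs. The right-hand side tends to $2/\int|s|\gamma=\sqrt{2\pi}$.

(iii) For $\kappa>0$, the $H$-orthogonal complement of $b$ contains a vector of negative square. So the minimum in Eq.~\ref{lambdab} is over a non-empty set, and we take its minimizer $\ell$. Now $Au=O(1+|Y|)$, and $q$ is a fixed non-zero linear form.

At the points of the ball where $|q|\ge N^{-1/4}$, one has $|D|\ge N^{1/4}/2$. The second bound in Eq.~\ref{upper} then contributes $o(Z_N)$. The remaining slab has vanishing width, so the first bound contributes $o(Z_N)$ there. Only ${\cal E}(u)$ is left. Letting $U'$ approach $\gamma$ gives $\limsup\lambda_N\le\lambda_b$.

\section{Lower bounds on the transition frequency}
\label{app_lower}

We send a unit flow through the saddle in the direction $\xi$. It is split into a diffusive part and a ballistic part according to
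\begin{equation}
\xi=Qk+\alpha b,\qquad\epsilon'\equiv\epsilon\,(|k|+|\alpha|+\sqrt K).
\label{split}
\end{equation}
The vector $k$ and the number $\alpha$ are chosen in the last step, always with $\epsilon'\le C$.

\subsection{First step: values of $u_*$ on both sides of the saddle}

Consider a state with $R-1\le|s|\le R+2$ and $|\eta|\le C$. It belongs to $\Omega_i$, with $i=1$ for $s>0$ and $i=0$ for $s<0$. Fix a vector $\xi_0$ in the corresponding half-cone, with $\xi_0\cdot H\xi_0=-1$.

Two vectors of the same half-cone have a negative $H$-product. So $V\le V(x)-t^2/2$ along the curve of Morse coordinates $\psi(x)+t\xi_0$. At a small fixed $t$, this curve reaches a fixed compact subset of $\Omega_i$. It can be continued from there to $B_i$ with $V\le V(z)-1/C$.

All the links of the corresponding lattice path have $c\ge P_ze^{R^2/3}$. Moreover, ${\cal E}(u_*)\le{\cal C}_N\le C\sqrt NZ_N$ by Eq.~\ref{energy} and Appendix \ref{app_upper}. The Cauchy-Schwarz inequality along the path gives
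\begin{equation}
|u_*(x)-i|^2\le N^Ce^{-R^2/3}=o(1).
\label{ends}
\end{equation}

\subsection{Second step: the flow}

Let $\rho(\eta)\ge0$ be smooth and compactly supported, with $\int\rho\gamma=1$. The number $m_\rho=\int\rho^2\gamma$ can be taken arbitrarily close to $1$. Let $0\le\chi(s)\le1$ be a smooth cutoff, equal to $1$ for $|s|\le R$ and to $0$ for $|s|\ge R+1$, with transitions of a fixed shape. Define the vector field, viewed as a function of $y$,
\begin{equation}
j=\omega\,{\sf B}(x)\xi,\qquad\omega=\sqrt{|\det H|}\,\chi(s)\rho(\eta)\gamma(\eta),\qquad{\sf B}=(\det\psi')\,(\psi')^{-1}.
\end{equation}
This is the current $\chi\rho\gamma\,(1,0,\dots,0)$ transported from the variable $Y$ to the variable $y$. Therefore
\begin{equation}
{\rm div}_y\,j=\left|\det\frac{\partial Y}{\partial y}\right|\chi'(s)\rho(\eta)\gamma(\eta).
\label{div}
\end{equation}
By Eq.~\ref{split}, one has $j=\sum_aj_ae_a$ with
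\begin{equation}
j_a=\omega\left[w_a(e_a\cdot k+\alpha\theta_a)+\left(({\sf B}-1)\xi\right)_a\right],
\end{equation}
where the last term is present only for $a\le d$. This term is $O(\epsilon\sqrt K|Y|)$, since ${\sf B}(z)=1$.

On a link of type $a$, let $\phi$ be $N^{-(d-1)/2}j_a$ evaluated at the midpoint. The third derivatives of $j_a$ with respect to $y$ are $O(K\sqrt N\epsilon')$. Summation by parts and the midpoint rule thus give
\begin{equation}
\sum_{\rm links}\phi\,\nabla u_*=-N^{-d/2}\sum_xu_*(x)\left[{\rm div}_y\,j+O\left(\frac{K\epsilon'}{\sqrt N}\right)\right].
\end{equation}
The sum runs over $O(RN^{d/2})$ states and $0\le u_*\le1$, so the error term is $O(RN^{-1/6})$. The divergence of Eq.~\ref{div} is supported at the two ends. Its integral is $-1$ at the end $s>0$ and $+1$ at the other end. Eq.~\ref{ends} then gives
\begin{equation}
\sum_{\rm links}\phi\,\nabla u_*=1+o(1).
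\label{unit}
\end{equation}

\subsection{Third step: the cost of the flow}

Choose the admissible function
\begin{equation}
v=\frac{\alpha\,\zeta}{2\sqrt N},\qquad\zeta\equiv\frac{\chi(s)\gamma(s)\rho(\eta)}{Z_N},
\end{equation}
and note that $\bar P\zeta=N^{-d/2}\omega$. By Eq.~\ref{PW}, the ballistic part of $\phi$ cancels at leading order:
\begin{equation}
\phi-c\,\theta_a[v(x)+v(x')]=\sqrt N\,\bar P\left[w_a(e_a\cdot k)\,\zeta+O\left(\frac{\epsilon'(1+|Y|)\gamma(s)}{Z_N}\right)\right].
\end{equation}
The left-hand side vanishes unless $|s|\le R+2$ and $|\eta|\le C$. We now estimate the three terms of Eq.~\ref{resistance} with Eq.~\ref{riemann}.

For the first term, we use $\sum\bar P\zeta^2=[m_\rho+o(1)]/Z_N$ and the triangle inequality. For the second term, $|\nabla\zeta|\le C\epsilon(1+|Y|)\gamma(s)/Z_N$ gives ${\cal E}(v)\le C\epsilon'^2/Z_N$. In the third term, the remainder of Eq.~\ref{Dexp} contributes at most $C\alpha^2K/(NZ_N)\le C\epsilon'^2/Z_N$. Together with Eqs~\ref{lower} and \ref{unit}, this yields
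\begin{equation}
\frac1{\lambda_N}\le[1+o(1)]\left[\left(\sqrt{m_\rho\,k\cdot Qk}+C\epsilon'\right)^2+\frac{\alpha^2}{2\sqrt N}\int ds\,d\eta\,\gamma(s)\gamma(\eta)\rho^2(\eta)\,|q(s,\eta)|\right].
\label{master}
\end{equation}

\subsection{Fourth step: the three lower bounds}

(i) Following Eq.~\ref{lagrange}, take $k=2\ell/\Lambda$ and $\alpha=\vartheta\sqrt N/\Lambda$. By Eq.~\ref{sizeK},
\begin{equation}
k\cdot Qk\le\frac2\Lambda,\qquad\epsilon'^2\le C\left(\frac K{\Lambda^2}+\frac{K^2}N\right)\le\frac C\Lambda .
\end{equation}
The integral in Eq.~\ref{master} is at most $C|{\sf T}b|$, and
\begin{equation}
\frac{\alpha^2|{\sf T}b|}{\sqrt N}\le\frac{|{\sf T}(\xi-Qk)|}\Lambda\le\frac{1+CK/\Lambda}\Lambda\le\frac C\Lambda .
\end{equation}
Hence $\lambda_N\ge F_N/C$.

(ii) For $\kappa<0$, take $k=0$ and $\xi=\alpha b$ with $|\alpha|=|\kappa|^{-1/2}$. Then $q=-s/\alpha$ and $\epsilon'^2=O(1/N)$, so that
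\begin{equation}
\frac1{\lambda_N}\le\frac{m_\rho+o(1)}{\sqrt{2\pi N|\kappa|}} .
\end{equation}

(iii) For $\kappa>0$, take the minimizer $\ell$ of Eq.~\ref{lambdab}. The vectors $\xi$ and $b$ are independent, so the Lagrange condition expresses $Q\ell$ as a combination of them. The scalar product with $\ell$ shows that the coefficient of $\xi$ is $\lambda_b$. So Eq.~\ref{split} holds with $k=\ell/\lambda_b$ and a fixed $\alpha$. Eq.~\ref{master} gives $1/\lambda_N\le m_\rho/\lambda_b+o(1)$.

Letting $m_\rho\to1$ in the last two cases completes the proof of Theorem 1.

\section{Green function at phase coexistence}
\label{app_green}

We prove Theorem 3 for the lifted chain. The argument for the Detailed-Balance chain is the same with a single copy. Write $\hat x=(x,\sigma)$ and $\hat P=P_{eq}/2$, and include both copies in the sets $B_i$. By (A1) and Theorem 1, both $P_z$ and ${\cal C}_N$ are of the form $e^{-N\Delta+o(N)}$.

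\subsection{Resistances of the symmetrized network}

By Eq.~\ref{generator}, the form $-\sum\hat Pg\,{\cal L}g$ is the energy of an electrical network. Its conductances are $c/2$ in each copy and $P_{eq}|D|/2$ between the copies.

Near $z$, the function $D/N$ converges to a smooth function whose gradient at $z$ is $Hb\neq0$. So each well contains a fixed ball where $|D|\ge1$, in which a path can change copy. Any two states of the same $B_i$ are then joined by a path of resistance at most $e^{-N/C}/P_z$.

Any other state $\hat x$ is joined to $B_0$ along the connected set $\{V\le\max(V(x),V(z))\}$, and we assign it to $B_0$. Let $r(\hat x)$ bound the resistance of these paths from $\hat x$ to all the states of its set. Outside $B_0\cup B_1$, one has $V>V(z)-\Delta/2$, so $P_{eq}\,r\le e^{N\Delta/2+o(N)}$. Consequently
\begin{equation}
{\cal C}_N\max_{B_0\cup B_1}r=o(1),\qquad{\cal C}_N\sum_{\hat x}\hat P\,r=o(1).
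\label{resist}
\end{equation}

\subsection{Quadratic form of the Green function}

Let $\mu$ be a signed measure of total mass zero. Solve $-{\cal L}g=\mu/\hat P$, and put $G=\mu(g)$. This number is the energy of $g$.

The function $h^\dagger=u_*-\sigma v_*$ is the hitting probability for the time-reversed chain. So the measure $-\hat P{\cal L}^\dagger h^\dagger$ vanishes outside $B_0\cup B_1$. It is non-positive on $B_0$ and non-negative on $B_1$, with masses $-{\cal C}_N$ and $+{\cal C}_N$. Integrating $g$ against it gives
\begin{equation}
\mu(h^\dagger)={\cal C}_N\,(g_1-g_0),
\end{equation}
where $g_i$ is an average of values of $g$ on $B_i$. By the Cauchy-Schwarz inequality, $g(\hat x)$ differs from the corresponding $g_i$ by at most $\sqrt{G\,r(\hat x)}$. Hence
\begin{equation}
\left|{\cal C}_NG-\mu(B_1)\,\mu(h^\dagger)\right|\le\sqrt{{\cal C}_NG}\ \sum_{\hat x}|\mu(\hat x)|\sqrt{{\cal C}_N\,r(\hat x)} .
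\label{green}
\end{equation}

\subsection{Variance and equilibrium time}

(i) Take $\mu=(O-\langle O,1\rangle)\hat P$, for which ${\cal V}(O)=2G$. The sum in Eq.~\ref{green} is $o(1)$ by Eq.~\ref{resist} and the Cauchy-Schwarz inequality. Both $\mu(B_1)$ and $\mu(h^\dagger)$ equal $P_0P_1(O_1-O_0)+o(1)$. This gives the formula for ${\cal V}(O)$.

(ii) The Mean-First-Passage-Time $\tau_{\hat y}$ to the state $\hat y$ satisfies $-{\cal L}\tau_{\hat y}=1-\delta_{\hat y}/\hat P$. So for $\mu=\delta_{\hat x}-\delta_{\hat y}$, the number $G$ is the commute time $\tau_{\hat y}(\hat x)+\tau_{\hat x}(\hat y)$. By Eq.~\ref{green}, it equals $[1+o(1)]/{\cal C}_N$ between $B_0$ and $B_1$, and it is $o(1/{\cal C}_N)$ inside each set. Both estimates are uniform.

The commute time obeys the triangle inequality. It is also bounded by the resistance of any path between its two states, because $G=g(\hat x)-g(\hat y)$ equals the energy of $g$. Every commute time is therefore at most $r(\hat x)+r(\hat y)+2/{\cal C}_N$. By Eq.~\ref{resist}, the pairs involving a state outside $B_0\cup B_1$ contribute $o(1/{\cal C}_N)$ to the mean commute time. Since $\tau_{eq}$ is half of this mean, one obtains $\tau_{eq}=[P_0P_1+o(1)]/{\cal C}_N$.

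\end{document}
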